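\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{On unconditional convergence of infinite matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A right product of $d\times d$ matrices converges unconditionally with rank $s$ if, for every choice of infinitely many of its factors in any order, the far tails converge to matrices of rank $s$. The bounded sequences with this property are characterized. Besides an asymptotic block form, they must satisfy a summability condition that involves at most $d-s+1$ factors at a time or, equivalently, a condition of absolute convergence in a suitable norm. This extends Riemann's theorem on unconditional and absolute convergence to products with singular limits.
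\end{abstract}

{\footnotesize
\textbf{Key words.} Infinite matrix products, unconditional convergence, rearrangements, RCP sets.

\smallskip
\textbf{AMS subject classification.} 15A60, 40A20
\par}

\section{Introduction}

Consider a right product $A_1A_2\cdots$ in $\C^{d\times d}$ with factors
\begin{equation}\label{triag}
A_n=\begin{bmatrix} I_s & B_n\\ 0 & C_n\end{bmatrix},
\end{equation}
where $\|C_n\|\le r<1$ in some matrix norm. Holtz~\cite{H} proved that it converges exactly when $B_n(I-C_n)^{-1}$ has a limit, which then determines the value of the product. A change of basis turns this condition into $B_n\to0$. The test ignores the order of the factors. So a convergent product of this kind can be rearranged and thinned out at will, however slowly $B_n$ tends to zero. For a numerical product with a nonzero limit, by contrast, such freedom forces absolute convergence, by Riemann's theorem. Which matrix products can be treated in this way?

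Say that $A_1A_2\cdots$ \emph{converges with rank $s$} if, for all large $m$, the tail $A_mA_{m+1}\cdots$ converges to a matrix of rank $s$. For $s=d=1$ this is the usual convention that excludes divergence to zero, and for $s=d$ it is the invertible convergence of Trench~\cite{T}. A \emph{subproduct} is a product $A_{\sigma(1)}A_{\sigma(2)}\cdots$ with $\sigma\colon\N\to\N$ injective. It is a \emph{rearrangement} if $\sigma$ is bijective. The product \emph{converges unconditionally with rank $s$} if all its subproducts converge with rank $s$.

Several sufficient conditions are known. For $s=d$ there is the classical one, $\sum\|A_n-I\|<\infty$ (see~\cite{W}, and~\cite{A} for summable perturbations of other products). The closest work on products taken in arbitrary order is that of Neumann and Schneider~\cite{NS}. They show that all products of distinct factors are bounded if
\begin{equation}\label{NS}
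\sum_n\max\{\|A_n\|-1,\,0\}<\infty
\end{equation}
in some matrix norm, and that all rearrangements tend to zero if, in addition, $\sum\max\{1-\|A_n\|,0\}=\infty$. Necessary and sufficient conditions are available when the factors come from a finite set and may be repeated freely. (A set is called RCP if all right products of its members converge.) Daubechies and Lagarias~\cite{DL} showed that the finite RCP sets with a continuous limit function are those with a common left $1$-eigenspace and a contracting complementary block; see also~\cite{BW,BE,VEB,V}. These conditions do not account for a product such as
\begin{equation}\label{ab}
\prod_{n=1}^\infty\begin{bmatrix}1&n^{-a}\\ n^{-b}&0\end{bmatrix},\qquad 0<a,b<1,
\end{equation}
whose factors are not a summable perturbation of simultaneously triangular ones. It turns out to converge unconditionally with rank $1$ exactly when $a+b>1$.

Theorem~\ref{thm} below gives a necessary and sufficient condition for every bounded sequence and every rank $s$. It shows that unconditional convergence is still a form of absolute convergence, once the norm is adapted to the sequence. In particular, it makes~\eqref{NS} necessary, which is false if the ranks of the subproducts are allowed to differ. It also yields a converse to Holtz's theorem: if all subproducts of a bounded sequence have the same limit, then the factors have the form~\eqref{triag} in some basis.

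\section{A test for unconditional convergence}

Fix $0\le s\le d$, put $t:=d-s$, and partition
\[
A_n=\begin{bmatrix}U_n&B_n\\ D_n&C_n\end{bmatrix},\qquad
\Pi:=\begin{bmatrix}I_s&0\\0&0\end{bmatrix},
\]
where $U_n$ has order $s$. Void blocks have norm zero. A bounded sequence $(A_n)$ is in \emph{standard form} if
\begin{equation}\label{std}
U_n\to I,\qquad B_n\to0,\qquad \liminf_{n\to\infty}\|D_n\|=0,\qquad \limsup_{n\to\infty}\|C_n\|<1,
\end{equation}
the last condition holding in the operator norm induced by some norm on $\C^t$.

A \emph{word} is a finite sequence $w=(i_1,\dots,i_\ell)$ of positive integers, called its letters. It is \emph{simple} if its letters are distinct, and two words are \emph{disjoint} if they share no letter. Let $W_N$ be the set of simple words, the empty one included, with all letters at least $N$. Put
\[
A_w:=A_{i_1}\cdots A_{i_\ell}\qquad\mbox{and, for $\ell\ge2$,}\qquad
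L_w:=B_{i_1}C_{i_2}\cdots C_{i_{\ell-1}}D_{i_\ell}.
\]

\begin{theorem}\label{thm}
Let $(A_n)_{n\in\N}$ be a bounded sequence in $\C^{d\times d}$.

\smallskip\noindent
{\rm I.} Suppose that $A_1A_2\cdots$ converges unconditionally with rank $s$, and let $A$ be any limit point of $(A_n)$. Then the powers of $A$ tend to a projection of rank $s$, and $(A_n)$ is in standard form in every basis in which this projection equals $\Pi$.

\smallskip\noindent
{\rm II.} If $(A_n)$ is in standard form, then the following are equivalent.
\begin{itemize}
\item[\rm(a)] The product $A_1A_2\cdots$ converges unconditionally with rank $s$.
\item[\rm(b)] Every rearrangement converges with rank $s$.
\item[\rm(c)] $\sum_n\|U_n-I\|<\infty$, and $\sum_k\|L_{w_k}\|<\infty$ for every sequence $(w_k)$ of pairwise disjoint simple words whose lengths are at least $2$ and at most $t+1$.
\item[\rm(d)] There are a norm $\nu$ on $\C^d$ and numbers $\eps_n\ge0$ with $\sum_n\eps_n<\infty$ such that
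\begin{equation}\label{abs}
\nu(A_nz)+2\nu\bigl(\Pi(A_nz-z)\bigr)\le(1+\eps_n)\,\nu(z)\qquad\mbox{for all}\quad z\in\C^d,\ n\in\N.
\end{equation}
\end{itemize}
\end{theorem}

For $s=d$, both (c) and (d) reduce to $\sum\|A_n-I\|<\infty$. For matrices of the form~\eqref{triag}, all terms in (c) vanish, and Holtz's condition $B_n\to0$ is what remains. Part~I adapts arguments of~\cite{DL,BW} to products without repetition. Inequality~\eqref{abs} is modelled on the $l$-paracontraction of Beyn and Elsner~\cite{BE}.

The main step is the construction of the norm $\nu$. It needs a uniform version of the Kalman-type rank condition for switched systems (see, e.g.,~\cite{PWL} for the algebraic version). This will be derived from the theorem of Berger and Wang~\cite{BW}: for a bounded set $\cC$ of matrices, with $\cC^m$ the set of products of $m$ of its members and $\varrho$ the spectral radius,
\[
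\lim_{m\to\infty}\ \sup_{P\in\cC^m}\|P\|^{1/m}=\limsup_{m\to\infty}\ \sup_{P\in\cC^m}\varrho(P)^{1/m}.
\]

\begin{lemma}\label{lem}
For $t\ge1$ and $0<q<1$ there is a constant $\kappa=\kappa(t,q)$ with the following property. Let $\cC$ be a nonempty set of operators of norm at most $q$ on a complex normed space of dimension at most $t$, let $\cD$ be a nonempty bounded set of vectors, and let $p$ be a seminorm. Then
\[
\sup\{p(Py): P\in\cC^m,\ m\ge0,\ y\in\cD\}\le\kappa\,\sup\{p(Py): P\in\cC^m,\ 0\le m<t,\ y\in\cD\}.
\]
\end{lemma}

\begin{proof}
For $1\le m\le\infty$, let $V_m$ be the closed absolutely convex hull of the vectors $Py$ with $P\in\cC^k$, $0\le k<m$, $y\in\cD$. It suffices to show that $V_\infty\subset\kappa V_t$.

The set $V_\infty$ is compact and invariant under $\cC$, and may be assumed nonzero. Restrict everything to its span, of dimension $\tau\le t$. Take as a basis vectors $e_1,\dots,e_\tau\in V_\infty$ whose determinant has the largest possible modulus. By Cramer's rule, $V_\infty$ lies in the $\ell^\infty$ unit ball of these coordinates. Hence all entries of the members of $\cC$ and $\cD$ have modulus at most $1$. Moreover,
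\begin{equation}\label{rad}
\varrho(P)\le q^m\qquad\mbox{for all}\quad P\in\cC^m,\ m\ge1.
\end{equation}

Suppose that no $\kappa$ works. Then there are pairs $(\cC_j,\cD_j)$, normalized in this way and with a common $\tau$, whose hulls satisfy $V^j_\infty\not\subset jV^j_t$. By separation, there are linear functionals $f_j$ with $\max_i|f_j(e_i)|=1$ and $|f_j|\le\tau/j$ on $V^j_t$. Pass to a subsequence along which $f_j\to f$ and the closures of $\cC_j$ and $\cD_j$ converge in the Hausdorff metric. From now on, $\cC$ and $\cD$ denote the limits and $V_m$ their hulls.

The functional $f$ vanishes on $V_t$. The spans of $\{0\}\subset V_1\subset V_2\subset\cdots$ increase strictly until they become constant, so $f$ vanishes on every $V_m$. By continuity, $\cC$ satisfies~\eqref{rad}. The Berger--Wang theorem therefore gives an $m$ such that all members of $\cC^m$ have $\ell^\infty$ operator norm less than $1/(2\tau)$. The same holds for $\cC_j^m$ when $j$ is large.

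Now consider a vector $Py$ with $P\in\cC_j^k$ and $y\in\cD_j$. If $k\ge m$, it is the image of a point of $V^j_\infty$ under a member of $\cC_j^m$, so $|f_j(Py)|\le1/2$. On the vectors with $k<m$, the functionals $f_j$ tend to zero uniformly. Thus $|f_j|\le1/2$ on $V_\infty^j$ for large $j$. This is impossible, since $V^j_\infty$ contains every $e_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}, Part I]
Fix an operator norm, give row vectors the dual norm, and let $M\ge1$ be a bound for all $\|A_n\|$. The first claim is that, for some $N_0$ and $c\ge1$,
\begin{equation}\label{bdd}
\|A_w\|\le c\qquad\mbox{for all}\quad w\in W_{N_0}.
\end{equation}
Let $V$ be the space of row vectors $v$ such that $\{vA_w:w\in W_N\}$ is bounded for some $N$. Using a basis of $V$, choose $N_0$ and $c\ge1$ with $\|vA_w\|\le c\|v\|$ for all $v\in V$ and $w\in W_{N_0}$.

Suppose that $v\notin V$, and let $N\ge N_0$ and $R>\|v\|$. Take $w\in W_N$ with $\|vA_w\|>cMR$, and let $u$ be its shortest initial segment with $\|vA_u\|\ge R$. Then $\|vA_u\|\le MR$, so $vA_u\notin V$. Repeat this step with $vA_u$ in place of $v$, each time taking $N$ beyond all letters already used and letting $R\to\infty$. The result is an unbounded subproduct. So $V$ is the whole space, and~\eqref{bdd} holds.

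Let $\cK$ be the compact set of limit points of $(A_n)$. By~\eqref{bdd}, finite products from $\cK$ have norm at most $c$. Given $H_1,H_2,\ldots\in\cK$ and $\eta>0$, choose $N_0\le i_1<i_2<\cdots$ with $\|A_{i_k}-H_k\|\le\eta2^{-k}$. Telescoping gives
\[
\|H_k\cdots H_m-A_{i_k}\cdots A_{i_m}\|\le c^2\eta\,2^{1-k}\qquad(m\ge k).
\]
Since $\eta$ is arbitrary, every tail $S_k:=H_kH_{k+1}\cdots$ converges. Now fix $\eta=1$ and put $T_k:=A_{i_k}A_{i_{k+1}}\cdots$. Then $S_k-T_k\to0$, so for every $j$
\[
S_j=\lim_{k\to\infty}H_j\cdots H_{k-1}T_k,\qquad T_j=\lim_{k\to\infty}A_{i_j}\cdots A_{i_{k-1}}S_k.
\]
The first formula gives $\rank S_j\le s$. The second, with $j$ so large that $\rank T_j=s$, gives $\rank S_k\ge s$ for large $k$. Thus every right product from $\cK$ converges with rank $s$.

In particular, $\lim A^k$ is a projection of rank $s$. Take a basis in which it equals $\Pi$. For $H\in\cK$, a far tail $S$ of $AHAH\cdots$ has rank $s$ and satisfies $SA=SH=S$. Then $S\Pi=S$, so $S$ and $\Pi$ have the same row space, and $\Pi H=\Pi$. This proves that $U_n\to I$ and $B_n\to0$. The equality $A\Pi=\Pi$ gives $\liminf\|D_n\|=0$.

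Finally, let $\cC$ be the set of lower right blocks of the members of $\cK$. A right product from $\cK$ has first block row $[\,I_s\ \ 0\,]$ and a limit of rank at most $s$. Hence every right product from $\cC$ tends to zero. By the compactness of $\cC^{\N}$, there is an $m$ such that each of them has a partial product of length at most $m$ and Euclidean operator norm less than $1/2$. So the norms of the members of $\cC^k$ are $O(2^{-k/m})$. Fix $r$ with $2^{-1/m}<r<1$ and, as in~\cite{RS}, put
\[
|y|:=\sup\{r^{-k}\|Py\|_2: P\in\cC^k,\ k\ge0\}.
\]
In the induced norm, all members of $\cC$ have norm at most $r$. Therefore $\limsup\|C_n\|\le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}, Part II]
Write $z\in\C^d$ as $(x,y)$ with $x\in\C^s$ and $y\in\C^t$. Let $|x|$ be the Euclidean norm, let $|y|$ be the norm used in~\eqref{std}, and put $|z|:=|x|+|y|$. All induced norms are denoted by $\|\cdot\|$. Fix $M\ge1$, $0<r<1$ and $N_0$ such that $\|A_n\|\le M$ for all $n$ and $\|C_n\|\le r$ for $n\ge N_0$. Let $G_w$ and $Z_w$ be the upper left and lower left blocks of $A_w$.

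Two observations will be used repeatedly. First, by~\eqref{std}, the sequence has a limit point $I\oplus C$ with $\|C\|\le r$. Its powers tend to $\Pi$, so
\begin{equation}\label{sep}
\Pi\ \mbox{ lies in the closure of }\ \{A_u:u\in W_N\}\ \mbox{ for every }N.
\end{equation}
Second, suppose that $i_m\to\infty$ and that the products $A_{i_1}\cdots A_{i_m}=[\,X_m\ \ Y_m\,]$ are bounded, where $X_m$ has $s$ columns. From $Y_m=X_{m-1}B_{i_m}+Y_{m-1}C_{i_m}$ one gets $\limsup\|Y_m\|\le r\limsup\|Y_m\|$. Hence, with $w=(i_{m+1},\dots,i_{m'})$,
\begin{equation}\label{iden}
Y_m\to0\qquad\mbox{and}\qquad X_{m'}-X_m=X_m(G_w-I)+Y_mZ_w.
\end{equation}

\medskip\noindent
(a)$\Rightarrow$(b) is trivial.

\medskip\noindent
(b)$\Rightarrow$(c). One may assume that $s\ge1$. Put $\eta:=1/(4s)$. The claim is that, for some $N\ge N_0$,
\begin{equation}\label{cauchy}
\|G_w-I\|\le\eta\qquad\mbox{for all}\quad w\in W_N.
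\end{equation}
If not, take for each $N\ge N_0$ a shortest word $w\in W_N$ that violates this bound. Its proper final segments $v$ satisfy $\|G_v\|\le2$, so the recursion $Z_{iv}=D_iG_v+C_iZ_v$ gives $\|Z_w\|\le2M/(1-r)$. Choose such words $w_1,w_2,\dots$, with all letters of $w_{k+1}$ larger than those of $w_k$. List $w_1$, then the unused integers below its largest letter, then $w_2$, and so on. This is a rearrangement, so it has a tail whose partial products $[\,X_m\ \ Y_m\,]$ tend to a matrix $[\,X\ \ 0\,]$ of rank $s$. Apply~\eqref{iden} at the positions $m<m'$ that delimit $w_k$. It gives $X_m(G_{w_k}-I)\to0$ as $k\to\infty$. Since $X$ has full column rank, $G_{w_k}\to I$, a contradiction.

Let $w_1,\dots,w_m\in W_N$ now be any pairwise disjoint words. By~\eqref{sep}, the matrix $A_{w_1}\Pi A_{w_2}\Pi\cdots\Pi A_{w_m}$ is a limit of matrices $A_w$ with $w\in W_N$. Its upper left block is $G_{w_1}\cdots G_{w_m}$, so~\eqref{cauchy} yields
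\begin{equation}\label{prod}
\|G_{w_1}\cdots G_{w_m}-I\|\le\eta.
\end{equation}
With $E_k:=G_{w_k}-I$, one also has
\begin{equation}\label{tele}
G_{w_1}\cdots G_{w_m}-I=\sum_{k=1}^mG_{w_1}\cdots G_{w_{k-1}}E_k.
\end{equation}
Consider the $4s^2$ real linear functionals $\varphi$ given by plus or minus the real or imaginary part of an entry. All satisfy $|\varphi(E)|\le\|E\|$, and for each $E$ one of them satisfies $\varphi(E)\ge2\eta\|E\|$. If the same $\varphi$ serves for all $E_k$, then~\eqref{prod} and~\eqref{tele} give
\[
\eta\ge\sum_k\bigl(\varphi(E_k)-\eta\|E_k\|\bigr)\ge\eta\sum_k\|E_k\|.
\]
Sorting an arbitrary family according to $\varphi$, one obtains
\begin{equation}\label{sum}
\sum_k\|G_{w_k}-I\|\le4s^2\qquad\mbox{for all pairwise disjoint}\quad w_k\in W_N.
\end{equation}
For one-letter words this gives $\sum\|U_n-I\|<\infty$.

If $w=(i_1,\dots,i_\ell)\in W_N$ and $\ell\ge2$, then $L_w$ is the upper left block of $A_{i_1}(I-\Pi)A_{i_2}\cdots(I-\Pi)A_{i_\ell}$. Expanding gives
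\[
L_w=\sum(-1)^{m-1}(G_{v_1}\cdots G_{v_m}-I).
\]
The sum runs over the $2^{\ell-1}$ ways to cut $w$ into nonempty consecutive pieces $v_1,\dots,v_m$, and $I$ could be subtracted because the signs add up to zero. By~\eqref{prod} and~\eqref{tele}, one of these cuttings satisfies $\|L_w\|\le2^\ell\sum_j\|G_{v_j}-I\|$. Of the words $w_k$ in (c), all but finitely many lie in $W_N$, and their pieces are pairwise disjoint. So~\eqref{sum} gives $\sum_k\|L_{w_k}\|<\infty$.

\medskip\noindent
(c)$\Rightarrow$(d). If $s=0$ or $t=0$, the norm $|\cdot|$ will do. Otherwise, fix $\rho$ with $r<\rho<1$ and put
\[
\theta:=\frac{1+\rho}2,\qquad K:=\frac6{1-\rho},\qquad \beta:=\frac{1-\theta}{KM},
\]
so that $K\rho+3=K\theta$. Choose a finite set $F_0$ such that $\|C_n\|\le r$ and $\|B_n\|\le\beta$ for $n\notin F_0$.

\smallskip
\emph{Step 1: repeated letters.} Every bounded family in $\C^{d\times d}$ has a subfamily of at most $d^2$ members in terms of which each member can be written with coefficients of modulus at most $2$. Indeed, choose from the family a basis of its span whose determinant has modulus at least half the supremum, and use Cramer's rule. (This is Auerbach's argument; such subfamilies are the barycentric spanners of~\cite{AK}.)

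Define finite sets $F_0\subset F_1\subset\cdots$ as follows. Given $F_{k-1}$, let $\delta_k$ be the supremum of $\|L_w\|$ over the simple words of length $2,\dots,t+1$ that avoid $F_{k-1}$. Pick such a word $w_k$ with $\|L_{w_k}\|\ge\delta_k/2$. For $j=1,\dots,t+1$ in turn, let $\Gamma_j$ be the index set of a subfamily, as above, of
\[
\{A_n: n\notin F_{k-1}\cup\Gamma_1\cup\dots\cup\Gamma_{j-1}\}.
\]
Obtain $F_k$ by adding to $F_{k-1}$ the number $k$, the letters of $w_k$, and the sets $\Gamma_1,\dots,\Gamma_{t+1}$. Then
\begin{equation}\label{layers}
\bigcup_kF_k=\N,\qquad \#(F_k\setminus F_{k-1})\le1+(t+1)(d^2+1),\qquad \sum_k\delta_k<\infty.
\end{equation}
The last statement follows from (c), because the words $w_k$ are pairwise disjoint.

Let $w=(i_1,\dots,i_\ell)$, $2\le\ell\le t+1$, be any word that avoids $F_k$, simple or not. For each $j$, expand $A_{i_j}$ in terms of the matrices indexed by $\Gamma_j$. The sets $\Gamma_j$ are disjoint, so by multilinearity $L_w$ becomes a combination of matrices $L_v$ with $v$ simple and avoiding $F_{k-1}$. Hence
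\begin{equation}\label{short}
\|L_w\|\le(2d^2)^{t+1}\delta_k.
\end{equation}

\smallskip
\emph{Step 2: long words.} Define seminorms on $\C^t$ by $p_0(y):=\beta|y|$ and
\[
p_k(y):=\sup\{\rho^{-m}|B_{i_0}C_{i_1}\cdots C_{i_m}y|: m\ge0,\ i_0,\dots,i_m\notin F_k\}\qquad(k\ge1).
\]
Then $p_0\ge p_1\ge p_2\ge\cdots$. For $k\ge0$, put
\[
\gamma_k:=\sup\{p_k(D_nx): n\notin F_k,\ |x|\le1\}\le\beta M.
\]
These definitions give
\begin{equation}\label{pk}
|B_ny|\le p_k(y),\qquad p_k(D_nx+C_ny)\le\gamma_k|x|+\rho\,p_k(y)\qquad(n\notin F_k).
\end{equation}
For $k\ge1$, apply Lemma~\ref{lem} to the operators $C_n/\rho$, the vectors $D_nx$ with $|x|\le1$, and the seminorm $\sup_n|B_ny|$, where $n\notin F_k$ throughout. Together with~\eqref{short}, it gives
\[
\gamma_k\le\kappa(t,r/\rho)\,\rho^{1-t}(2d^2)^{t+1}\delta_k.
\]
The constant does not depend on $k$. So the numbers $b_k:=K\gamma_k/(1-\theta)$ are summable, and they lie in $[0,1]$ by the choice of $\beta$.

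\smallskip
\emph{Step 3: the norm.} Put
\[
\nu_k(z):=(1-b_k)|x|+Kp_k(y),\qquad \nu(z):=\sup_{k\ge0}\nu_k(z).
\]
Since $b_k\to0$, one has $\max\{|x|,K\beta|y|\}\le\nu(z)\le|x|+K\beta|y|$. Thus $\nu$ is a norm and $\nu(\Pi z)=|x|$.

Let $n\in F_{k+1}\setminus F_k$, and write
\[
A_nz=(x',y'),\qquad \alpha:=\|U_n-I\|,\qquad \Delta:=|x'-x|=\nu\bigl(\Pi(A_nz-z)\bigr).
\]
For $j\le k$ one has $n\notin F_j$, so~\eqref{pk} gives $\Delta\le\alpha|x|+p_j(y)$ and
\begin{align*}
R_j:=(1-b_j)|x|+3\Delta+Kp_j(y')
&\le(1-b_j+K\gamma_j+3\alpha)|x|+(K\rho+3)p_j(y)\\
&=\theta\nu_j(z)+(1-\theta+3\alpha)|x|\\
&\le(1+3\alpha)\nu(z).
\end{align*}
The quantity $\nu_j(A_nz)+2\Delta$ is at most $R_j$ when $j\le k$. When $j>k$, it is at most
\[
|x|+3\Delta+Kp_k(y')=R_k+b_k|x|,
\]
because $p_j\le p_k$. Taking the supremum over $j$ proves~\eqref{abs} with $\eps_n:=3\|U_n-I\|+b_k$. These numbers are summable by (c) and~\eqref{layers}. For the finitely many $n\in F_0$, any sufficiently large $\eps_n$ will do.

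\medskip\noindent
(d)$\Rightarrow$(a). A little more will be shown:
\begin{equation}\label{more}
\mbox{if}\quad i_m\to\infty\quad\mbox{and}\quad\sum_m\eps_{i_m}<\infty,\quad\mbox{then}\quad A_{i_1}A_{i_2}\cdots\ \mbox{ converges with rank }s.
\end{equation}
Let $\eps(w)$ be the sum of $\eps_i$ over the letters of $w$, counted with multiplicity. Induction on the length of $w$ turns~\eqref{abs} into
\begin{equation}\label{absw}
\nu(A_wz)+2\nu\bigl(\Pi(A_wz-z)\bigr)\le e^{\eps(w)}\nu(z).
\end{equation}
By this and~\eqref{sep}, $\nu(\Pi z)\le\nu(z)$ for all $z$. So, if $z=\Pi z$, then
\[
\nu(A_wz)\ge\nu(\Pi A_wz)\ge\nu(z)-\nu\bigl(\Pi(A_wz-z)\bigr),
\]
and~\eqref{absw} gives $\nu(\Pi(A_wz-z))\le(e^{\eps(w)}-1)\nu(z)$. Hence there is a constant $c$ such that, for all words $w$,
\begin{equation}\label{est}
\|A_w\|\le c\,e^{\eps(w)},\qquad \|G_w-I\|\le c\,(e^{\eps(w)}-1).
\end{equation}
Under the assumptions of~\eqref{more}, the partial products are therefore bounded, and~\eqref{iden} and~\eqref{est} show that $(X_m)$ is a Cauchy sequence. So the product converges to a matrix $[\,X\ \ 0\,]$, and the same applies to each tail. For a far tail, the upper block of $X$ is within $1/2$ of $I$ by~\eqref{est}, so the rank is $s$.
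\end{proof}

When $s=d-1$, the test depends only on the sizes of the blocks. Put
\[
B_k^\downarrow:=\inf_{\#F<k}\ \sup_{n\notin F}\|B_n\|,
\]
the nonincreasing rearrangement of $(\|B_n\|)$, and define $D_k^\downarrow$ in the same way. The following corollary covers the product~\eqref{ab}.

\begin{corollary}
Let $(A_n)$ be in standard form. If
\[
\sum_n\|U_n-I\|<\infty\qquad\mbox{and}\qquad\sum_kB_k^\downarrow D_k^\downarrow<\infty,
\]
then $A_1A_2\cdots$ converges unconditionally with rank $s$. For $s=d-1$, these conditions are also necessary.
\end{corollary}

\begin{proof}
If $w$ has length at most $t+1$, first letter $i$ and last letter $j$, then $\|L_w\|\le M^{t}\|B_i\|\,\|D_j\|$. So (c) follows from the rearrangement inequality for finite sums.

If $t=1$, then $B_i$ is a column and $D_j$ is a row, so $\|B_iD_j\|=\|B_i\|\,\|D_j\|$. Choose distinct indices $i_1,j_1,i_2,j_2,\dots$ in turn, with $\|B_{i_k}\|\ge B^\downarrow_{2k}/2$ and $\|D_{j_k}\|\ge D^\downarrow_{2k}/2$. Condition (c) for the words $(i_k,j_k)$ gives $\sum_kB^\downarrow_{2k}D^\downarrow_{2k}<\infty$, which suffices by monotonicity.
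\end{proof}

The limit of an unconditionally convergent product may depend on the order of the factors. Asking that it should not leads back to the matrices~\eqref{triag}.

\begin{corollary}
Let $(A_n)$ be bounded.
\begin{itemize}
\item[\rm(i)] Suppose that $(A_n)$ is in standard form and its product converges unconditionally with rank $s$. The rearrangements have a common limit of rank $s$ if and only if all $D_n$ vanish and the $U_n$ are invertible and commute.
\item[\rm(ii)] All subproducts converge to a common limit if and only if, for some $0\le s\le d$ and in some basis, all $A_n$ have the form~\eqref{triag}, with $B_n\to0$ and $\limsup\|C_n\|<1$ in some operator norm.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Let $L$ be a common limit of rank $s$, and let $w$ be a simple word. By~\eqref{sep}, there are simple words $u$, disjoint from $w$, with $A_u$ arbitrarily close to $\Pi$. Continuing $wu$ to a rearrangement gives $L=A_wA_uR_u$, where the matrices $R_u$ are bounded by~\eqref{est}. Hence $L=A_w\Pi R$ for some $R$. For the empty word this gives $\ran L=\ran\Pi$. For $w=(n)$ it then gives $A_n(\ran\Pi)=\ran\Pi$, so $D_n=0$ and $U_n$ is invertible.

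When all $D_n$ vanish, \eqref{iden} shows that a subproduct has the limit
\begin{equation}\label{lim}
(U_{\sigma(1)}U_{\sigma(2)}\cdots)\oplus0.
\end{equation}
Compare two rearrangements that begin with $i,j$ and with $j,i$ and agree afterwards. The product of the remaining $U_n$ is invertible, since $\rank L=s$, so $U_iU_j=U_jU_i$. Conversely, an absolutely convergent product of commuting invertible matrices is invertible and independent of the order.

(ii) If all subproducts converge to $L$, the convergence is unconditional with rank $s:=\rank L$. By Theorem~\ref{thm} and the proof of (i), there is a basis in which the sequence is in standard form, $D_n=0$ and $\ran L=\ran\Pi$. Placing $A_n$ in front of a subproduct that omits it gives $A_nL=L$, so $U_n=I$. Conversely, a sequence of the stated form satisfies (c), and all the limits~\eqref{lim} equal $\Pi$.
\end{proof}

Since (d) involves one factor at a time, it also controls products in which factors are repeated.

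\begin{corollary}\label{rcp}
Let $(A_n)$ be bounded, and let its product converge unconditionally with rank $s$. Then
\begin{itemize}
\item[\rm(i)] condition~\eqref{NS} holds in some operator norm;
\item[\rm(ii)] every product $A_{i_1}A_{i_2}\cdots$ in which the indices have bounded multiplicities converges with rank $s$;
\item[\rm(iii)] there are numbers $0<\lambda_n\le1$ with $\sum(1-\lambda_n)<\infty$ such that $\{\lambda_nA_n:n\in\N\}$ is an RCP set.
\end{itemize}
\end{corollary}

\begin{proof}
Statements (i) and (ii) follow from~\eqref{abs} and~\eqref{more}. For (iii), increase the $\eps_n$ so that they are positive and still summable, and put $\lambda_n:=(1+\eps_n)^{-2}$. The norm of $\lambda_nA_n$ induced by $\nu$ is at most $(1+\eps_n)^{-1}$. So the right product of the matrices $\lambda_{i_m}A_{i_m}$ tends to zero if $\sum\eps_{i_m}=\infty$. Otherwise $i_m\to\infty$, and the product converges by~\eqref{more}.
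\end{proof}

The examples below show that the bound $t+1$ is sharp and that neither the common rank nor boundedness can be dropped.

\begin{example}
Let $s=1$ and $t\ge1$, and let $J$ be the upper triangular nilpotent Jordan block of order $t$. Take
\[
U_n=1,\qquad B_n=n^{-1/2}e_1^T,\qquad C_n=J/2,\qquad D_n=n^{-1/2}e_t.
\]
This sequence is in standard form, and $L_w=0$ for all words of length $2,\dots,t$. For a word of length $t+1$, however, $L_w=2^{1-t}(i_1i_{t+1})^{-1/2}$. Cutting $\N$ into consecutive blocks of this length shows that (c) fails.
\end{example}

\begin{example}
There is a convergent sequence of $4\times4$ matrices all of whose subproducts converge, but for which statements (i) and (iii) of Corollary~\ref{rcp} are false.

Fix a point $u$ on the unit sphere of $\R^4$, and take pairwise disjoint nonempty open subsets $\Omega_k$ of the sphere, with $\Omega_k$ within angular distance $1/(2k)$ of $u$. For small $h$, the set $\Omega_k$ contains at least $c_kh^{-3}$ disjoint open caps of angular radius $h$, where $c_k>0$. So it contains finitely many disjoint caps whose squared radii add up to at least $1$. Enumerate all these caps. Their centres $u_n$ and radii $h_n$ satisfy $u_n\to u$, $h_n\to0$ and $\sum h_n^2=\infty$. Put
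\[
v_n:=u_n/\cos h_n,\qquad A_n:=v_nv_n^T.
\]
For $i\ne j$, the angle between $u_i$ and $u_j$ lies between $h_i+h_j$ and $1$. Since $\cos(h_i+h_j)\le\cos h_i\cos h_j$, this gives $0<v_i^Tv_j\le1$. For distinct indices, the scalar factor in
\[
A_{i_1}\cdots A_{i_m}=\Bigl(\prod_{k<m}v_{i_k}^Tv_{i_{k+1}}\Bigr)v_{i_1}v_{i_m}^T
\]
is therefore positive and nonincreasing in $m$, while $v_{i_m}\to u$. So every subproduct converges. But $\varrho(A_n)=1/\cos^2h_n\ge1+h_n^2$, so~\eqref{NS} fails in every matrix norm. Likewise, the powers of $\lambda_nA_n$ can converge only if $1-\lambda_n\ge\sin^2h_n$, which rules out (iii).
\end{example}

\begin{example}
If $J^2=0\ne J$, the product of the unbounded sequence $A_n=nJ$ converges unconditionally with rank $0$, although both~\eqref{std} and (d) fail in every basis.
\end{example}

\end{document}
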